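# Two Confidence Levels Suffice: A Rate-Distortion Theorem for Membership Testing up to a Constant Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with limited memory must make errors when it judges facts that follow no pattern. Guo and Li (2026) cast this task as membership testing. They showed that $n$ sparse facts cost $n\cdot\min\mathrm{KL}+o(n)$ bits, where the divergence compares the scores on facts with those on non-facts. We determine the total cost up to an absolute additive constant, for every number of facts, every universe size, every pair of losses and all error levels. The optimal expected space is the least average of $\log(1/\pi)$ over mixtures of at most three $2\times2$ confusion tables that meet the error constraints, where $\pi$ is the p-value of Fisher's exact test. A similar formula gives the optimal mutual information. It follows that, under any loss, using more than two confidence levels saves only $O(1)$ bits in total. We also find the logarithmic term in the space of two-sided filters. Under log-loss, we give explicit ranges of densities in which the optimal error is pure hallucination or pure forgetting.

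## 1 Introduction

Language models often accept plausible false statements with high confidence. One line of work attributes these *hallucinations* to facts that the training data do not determine (Kalai and Vempala, 2024; Kalai et al., 2025). Guo and Li (2026) identified a cause that remains when every fact has been seen: the model must compress what it saw.

In their formulation, the facts are a random set $\mathcal K$ of $n$ *keys* in a universe of $u$ claims. A *membership tester* stores a summary of $\mathcal K$ and assigns each claim a score in $[0,1]$. Their main theorem concerns fixed losses and error levels, with $n\to\infty$ and $n/u\to0$. It states that the memory per key is asymptotically at least the minimum of $\mathrm{KL}(\mu_K\|\mu_N)$ over the admissible score distributions on keys and non-keys. It also states that this value is attained along some sequence of sizes.

This leaves two gaps. First, the theorem does not give the memory needed at a particular $n$ and $u$. Second, it takes the sparse limit with the errors fixed, so the false positives always far outnumber the facts. It does not cover testers whose false positive rate is of order $n/u$ or smaller, although only these can accept mostly true claims. We therefore ask:

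> *How many bits does a membership tester need, for given sizes, losses and error levels?*

We answer this question up to an additive constant that depends on none of these parameters.

### 1.1 Our contributions

**A rate-distortion theorem with constant error.** Consider a set of claims containing $k$ keys and $r$ non-keys. Let $\pi$ be the probability that a uniformly random set of the same size contains at least $k$ keys. This is the one-sided p-value of the exact test of Fisher (1935). Searching a shared list of random sets for such a set, and storing its index, takes about $\log(1/\pi)$ bits. We show that no tester does substantially better.

**Theorem 1.1** (Informal, Theorems 3.1 and 3.2). *For all $n<u$, all losses and all error levels, the optimal expected space of a membership tester is*
$$\inf\ \mathbb E\log\frac1\pi\ \pm\ O(1)\quad\text{bits},$$
*with an absolute constant. The infimum is over mixtures of at most three confusion tables, each with two scores attached, that meet the error constraints. Moreover, every tester can be replaced by a mixture of two-score testers with the same score distributions, at a cost of $O(1)$ bits.*

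We prove a matching formula for mutual information, the memory measure in the theorem of Guo and Li. In their sparse regime, under a mild feasibility condition, we determine this measure up to $o(1)$ bits in total (Theorem 3.3).

**Hallucination and forgetting under log-loss.** Guo and Li found that the optimal tester in the sparse limit recalls every fact and hallucinates on some non-facts. We show that the same score distributions minimize the rate at every density below an explicit threshold. When the permitted loss on non-facts is small compared with the density, the conclusion reverses: the unique minimizer forgets and never hallucinates.

**Two-sided filters.** We determine the space of filters with both kinds of error up to $O(1)$ bits, uniformly as the error rates tend to zero. For fixed error rates, we attain this bound with worst-case space.

Our results concern space only. The constructions take exponential time, and we have not optimized the constants. For general losses we determine the expected length of the memory, and not its worst-case length.

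### 1.2 Related work

The closest work is Guo and Li (2026), whose model we adopt. Besides their limit theorem, they prove the lower bound $nR_p-\frac12\log(8n)$, where $R_p$ is the rate-distortion function at density $p=n/u$. The strong functional representation lemma of Li and El Gamal (2018) yields the upper bound $nR_p+\log(nR_p+1)+4$, so these results leave a logarithmic gap. Xu et al. (2026) extend the sparse-limit analysis to worlds with learnable rules, and Wang et al. (2026) prove a rate-distortion lower bound for factual recall. Earlier space bounds for filters are due to Carter et al. (1978), Pagh and Rodler (2001), Hurley and Waldvogel (2007) and Li et al. (2023).

In source coding, logarithmic redundancy terms for fixed memoryless sources were established by Zhang et al. (1997). Sriramu and Wagner (2024) showed that in channel simulation the coefficient of $\log n$ is $0$ for singular channels and $1/2$ for non-singular ones. The difference between one-sided and two-sided filters in Section 4.2 is of the same kind. Flamich et al. (2026) characterize one-shot channel simulation and lossy coding within a constant, in terms of *functional information*. For our problem, their result leaves an optimization over all channels from the $\binom un$ key sets to $[0,1]^u$. Theorem 3.1 reduces it to an optimization over three $2\times2$ tables.

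Fan (2026) determines the redundancy of a fixed memoryless source under average distortion up to $o(\log n)$. His converse bounds each encoder cell by a change to a product measure followed by anti-concentration, and his codes time-share over whole blocks. We use both ideas. Our source has fixed weight, and our constants must not depend on the source or the losses. For this we build the product measure from the marginals of the cell itself, and prove a two-dimensional anti-concentration bound that is compatible with splitting the cell into tables. That bound adapts the Fourier proof of the Kolmogorov–Rogozin inequality (Esseen, 1968). The splitting uses the two-point decomposition from Skorokhod embedding (see Kallenberg, 2002). Storing the index of the first match in a random codebook is standard (see Kontoyiannis and Zhang, 2002).

## 2 Preliminaries

Fix integers $1\le n<u$, and put $N=u-n$, $p=n/u$ and $v=nN/u$. The key set $\mathcal K$ is a uniformly random $n$-subset of $[u]$.

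**Definition 2.1** (Membership tester). A tester $\mathcal M$ has shared randomness $\Xi$, independent of $\mathcal K$, and two algorithms.

- $\mathsf{Init}$ maps $(\mathcal K,\Xi)$ to a state $W$, and may use private coins.
- $\mathsf{Query}$ maps $(i,W,\Xi)$ to a score $y_i\in[0,1]$. Any coins it uses are included in $\Xi$.

The *memory budget* and the *space* of $\mathcal M$ are
$$B(\mathcal M)=I(W;\mathcal K\mid\Xi),\qquad S(\mathcal M)=H(W\mid\Xi).$$

**Remark 2.2.** These are the quantities $I(W;\mathcal K)\le H(W)$ of Guo and Li, with the conditioning on shared randomness written out. The least expected length of a prefix-free encoding of $W$, given $\Xi$, lies between $S(\mathcal M)$ and $S(\mathcal M)+1$.

**Definition 2.3** (Scores and errors). The *score distributions* $\mu_K$ and $\mu_N$ of a tester are the laws of $y_i$ for a uniform key $i$ and a uniform non-key $i$, averaged over all randomness. Given error metrics $d^K,d^N$ and levels $\varepsilon=(\varepsilon_K,\varepsilon_N)\in[0,\infty)^2$, a pair $(\mu_K,\mu_N)$ is *feasible* if
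$$\int d^K\,d\mu_K\le\varepsilon_K,\qquad\int d^N\,d\mu_N\le\varepsilon_N.$$
We write $B^*$ and $S^*$ for the infima of $B(\mathcal M)$ and $S(\mathcal M)$ over testers with feasible score distributions.

**Assumption 2.4.** The metrics $d^K,d^N:[0,1]\to[0,\infty]$ are Borel, and $d^K(1)=d^N(0)=0$. No semicontinuity is assumed, and the metrics may depend on $n$ and $u$.

Let $X\sim\mathrm{Bern}(p)$, and let $Y$ have law $\mu_K$ given $X=1$ and law $\mu_N$ given $X=0$. Following Guo and Li, put
$$F_p(\mu_K,\mu_N)=I(X;Y)/p,\qquad F_0(\mu_K,\mu_N)=\mathrm{KL}(\mu_K\|\mu_N).$$
Let $R_p(\varepsilon)$ be the infimum of $F_p$ over feasible pairs. It is convex and nonincreasing in $\varepsilon$. Since $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|\mu_N)=pF_0$, we have $R_p\le R_0$.

**Definition 2.5** (Tables). A *table* is a pair $T=(k,r)\in[0,n]\times[0,N]$, with the following four *cells*.

| | column 1 | column 0 |
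|---|---|---|
| keys | $k$ | $n-k$ |
| non-keys | $r$ | $N-r$ |

Its smallest cell is denoted by $m$. The table is *integral* if $k$ and $r$ are integers. A *labelled* table also carries scores $x_1,x_0\in[0,1]$, and has score distributions
$$\mu_K=\tfrac kn\delta_{x_1}+\big(1-\tfrac kn\big)\delta_{x_0},\qquad \mu_N=\tfrac rN\delta_{x_1}+\big(1-\tfrac rN\big)\delta_{x_0}.$$
A *mixture* is a random labelled table. Its score distributions are the expectations of these measures.

**Definition 2.6** (Costs). For an integral table $T$, let $Z=|\mathcal K\cap A|$, where $A$ is a fixed set of size $k+r$. Put
$$P(T)=\mathbb P[Z=k]=\binom{k+r}{k}\binom{u-k-r}{n-k}\Big/\binom un.$$
Let $\pi(T)=\mathbb P[Z\ge k]$ if $k/n\ge r/N$, and let $\pi(T)=\mathbb P[Z\le k]$ otherwise. The two costs of $T$ are
$$c_S(T)=\log\frac1{\pi(T)},\qquad c_B(T)=\log\frac1{P(T)\sqrt{1+m}}.$$

We write $\log$ for the binary logarithm and $h$ for the binary entropy. The constants in $O(\cdot)$ and $\asymp$ are absolute unless we say otherwise.

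## 3 A Rate-Distortion Theorem with Constant Error

Let $\Phi_S$ and $\Phi_B$ be the infima of $\mathbb E\,c_S(T)$ and $\mathbb E\,c_B(T)$ over mixtures of integral tables with feasible score distributions. Our main theorem states that these two numbers determine the optimal memory.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $1\le n<u$, all metrics satisfying Assumption 2.4 and all error levels,*
$$\Phi_S-C\le S^*\le\Phi_S+\log e,\qquad |B^*-\Phi_B|\le C.$$
*The infima $\Phi_S$ and $\Phi_B$ are unchanged if we allow only mixtures of at most three labelled tables.*

The second theorem does not refer to any metric. Call a tester *two-level* if, for each value of $\Xi$, it uses at most two scores.

**Theorem 3.2.** *For every tester $\mathcal M$ there are two-level testers $\mathcal M'$ and $\mathcal M''$, with exactly the score distributions of $\mathcal M$, such that*
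$$S(\mathcal M')\le S(\mathcal M)+O(1),\qquad B(\mathcal M'')\le B(\mathcal M)+O(1).$$

The two scores may depend on $\Xi$. This is how a two-level tester can have continuous score distributions on average.

The third theorem compares the optimum with the rate-distortion function.

**Theorem 3.3.**

1. *For all parameters,*
$$nR_p-\tfrac12\log n-O(1)\le B^*\le nR_p,\qquad B^*\le S^*\le B^*+\tfrac12\log n+O(1).$$
2. *Fix the metrics and $\varepsilon$, and suppose that $R_0(\eta\varepsilon)<\infty$ for some $\eta\in(0,1)$. Along every sequence with $n\to\infty$ and $p\to0$,*
$$B^*=nR_p(\varepsilon)-o(1).$$

The first inequality in part 1 is due to Guo and Li. Theorem 4.2 shows that $S^*$ can equal either of $nR_p\pm\frac12\log n$, up to $O(1)$.

For lower semicontinuous metrics, Guo and Li show that $R_p\to R_0$ as $p\to0$. Part 1 therefore gives their main theorem along *every* sparse sequence, for both $B$ and $S$, and with no slack in the errors.

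The next two subsections state the lemmas behind these theorems. The proofs are in Appendix A.

### 3.1 A lower bound through posterior marginals

Given the state of a tester, each claim $i$ has a posterior probability $q_i$ of being a key. Subadditivity bounds the posterior entropy of $\mathcal K$ by $\sum_i h(q_i)$. We need to know how much this bound loses.

For $q\in[0,1]^u$, put $w_i=q_i(1-q_i)$. When $w_i>0$, put $\ell_i=\ln\frac{q_i}{1-q_i}$. Define
$$\sigma^2=\sum_iw_i,\qquad\Lambda=\inf_{z\in\mathbb R}\ \sum_{i:\,w_i>0}w_i\min\{1,(\ell_i-z)^2\},$$
and
$$J(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos\varphi)}\,d\varphi\qquad(x\ge0).$$
The function $J$ is decreasing and $J(0)=1$. Laplace's method gives $J(x)\sim(2\pi x)^{-1/2}$ as $x\to\infty$. Hence $J(x)\asymp(1+x)^{-1/2}$.

**Lemma 3.4.** *Let $L$ be a random $n$-subset of $[u]$ with any distribution, and let $q_i=\mathbb P[i\in L]$. Then*
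$$H(L)\le\sum_ih(q_i)+\log J(\sigma^2).$$
*If $L$ is uniform on a family $\mathcal C$, then also*
$$\log|\mathcal C|\le\sum_ih(q_i)-\tfrac12\log(1+\sigma^2)-\tfrac12\log(1+\Lambda)+O(1).$$

*Proof.* See Appendix A.1. ∎

We now define the corresponding quantities for a table. Its columns have sizes $s_1=k+r$ and $s_0=u-s_1$, and key fractions $\theta_1=k/s_1$ and $\theta_0=(n-k)/s_0$. Put $v_j=s_j\theta_j(1-\theta_j)$. An empty column contributes zero to every formula. Let
$$G(T)=uh(p)-s_1h(\theta_1)-s_0h(\theta_0)=nF_p\big(\mathrm{Bern}(k/n),\mathrm{Bern}(r/N)\big).$$
If $m=0$, put $V(T)=0$. Otherwise put
$$\Delta=\Big|\ln\frac{k(N-r)}{r(n-k)}\Big|,\qquad V(T)=m\min\{1,\Delta^2\}.$$
Each $v_j$ lies between half the smaller cell of column $j$ and that cell. Together with the concavity of $\theta(1-\theta)$, this gives
$$V\le m\le v_0+v_1\le v,\qquad(1+v_0)(1+v_1)\asymp(1+v_0+v_1)(1+m).\tag{1}$$

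**Lemma 3.5.** *Let $q,y\in[0,1]^u$ with $\sum_iq_i=n$. There is a mixture of tables, not necessarily integral, with score distributions $\frac1n\sum_iq_i\delta_{y_i}$ and $\frac1N\sum_i(1-q_i)\delta_{y_i}$, such that*
$$\mathbb E\,G=uh(p)-\sum_ih(q_i),\qquad\mathbb E[v_0+v_1]=\sigma^2,\qquad\mathbb E\,V\le8\Lambda.$$

*Proof.* See Appendix A.2. ∎

### 3.2 Attaining the cost of a table

Lemmas 3.4 and 3.5 lead to lower bounds in terms of
$$\Psi_B(T)=G(T)+\tfrac12\log\frac{1+v_0+v_1}{1+v},\qquad\Psi_S(T)=\Psi_B(T)+\tfrac12\log(1+V(T)).$$
These functions agree with the costs up to a constant, and rounding increases them by at most a constant.

**Lemma 3.6.**

1. *For integral $T$, we have $c_B(T)=\Psi_B(T)+O(1)$ and $c_S(T)=\Psi_S(T)+O(1)$.*
2. *Let $T$ be any table. Obtain $T'$ by rounding $k$ and $r$ randomly to adjacent integers, preserving their means. Then $\mathbb E\,\Psi(T')\le\Psi(T)+O(1)$ for $\Psi\in\{\Psi_B,\Psi_S\}$.*

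*Proof.* See Appendix A.3. ∎

**Lemma 3.7.** *For every labelled integral table $T$, there are two-level testers $\mathcal M'$ and $\mathcal M''$, with exactly its score distributions, such that*
$$S(\mathcal M')\le c_S(T)+\log e,\qquad B(\mathcal M'')\le c_B(T)+O(1).$$

*Proof.* See Appendix A.4. ∎

Both testers are invariant under permutations of $[u]$. Their error guarantees therefore hold for each fixed key set and each fixed query.

**Proof roadmap.** Given a tester, we condition on its state and apply Lemma 3.4 to the posterior. Lemma 3.5 splits the posterior into tables. This preserves the main term, and the concavity of the logarithm controls the two correction terms. Lemma 3.6 makes the tables integral, and Lemma 3.7 turns them back into a tester. Appendices A.5 and A.6 give the complete proofs of the three theorems.

## 4 Consequences for Hallucination on Random Facts

We now consider the two losses studied by Guo and Li. The following estimate converts $F_p$ to the KL divergence. Let $\mu_K=\mathrm{Bern}(a)$ and $\mu_N=\mathrm{Bern}(b)$ with $0<b<a\le1$, and let $\mu_p=p\mu_K+(1-p)\mu_N$. Then $F_0-F_p=\mathrm{KL}(\mu_p\|\mu_N)/p$ and $\chi^2(\mu_p\|\mu_N)\le p^2/b$. Hence
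$$0\le n\,\mathrm{KL}(\mu_K\|\mu_N)-nF_p(\mu_K,\mu_N)\le\frac{n^2\log e}{ub}.\tag{2}$$

### 4.1 Probability estimation

Let $d^K(y)=-\ln y$ and $d^N(y)=-\ln(1-y)$. Assume that $\varepsilon_K,\varepsilon_N>0$ and $e^{-\varepsilon_K}+e^{-\varepsilon_N}>1$, so that no constant score is feasible. The following four numbers then lie in $(0,1)$:
$$x=e^{-\varepsilon_K},\qquad b=\frac{\varepsilon_N}{-\ln(1-x)},\qquad\bar x=1-e^{-\varepsilon_N},\qquad\bar b=\frac{\varepsilon_K}{-\ln\bar x}.$$

**Theorem 4.1.**

1. *If $\frac p{p+(1-p)b}<x$, the unique feasible minimizer of $F_p$ is*
$$\mu_K=\delta_x,\qquad\mu_N=(1-b)\delta_0+b\,\delta_x.$$
2. *If $\frac{p\bar b}{p\bar b+1-p}>\bar x$, the unique feasible minimizer of $F_p$ is*
$$\mu_K=(1-\bar b)\delta_1+\bar b\,\delta_{\bar x},\qquad\mu_N=\delta_{\bar x}.$$
3. *Fix $\varepsilon$, and let $n\to\infty$ and $p\to0$. Then*
$$B^*=uh(p)-(n+Nb)\,h\Big(\frac n{n+Nb}\Big)-o(1),\qquad S^*=B^*+O(1).$$
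*If $u/n^2\to\infty$, then $B^*=n\log(1/b)-o(1)$.*

The proof is in Appendix B.

**The optimal kind of error depends on the density.** The pair in part 1 is the one that Guo and Li found at $p=0$. It remains optimal as long as the reported confidence $x$ exceeds the fraction of accepted claims that are true. In part 2, no non-fact receives the high score, and a fraction $\bar b$ of the facts is forgotten. For fixed $p$ and $\varepsilon_K$, part 2 applies to all sufficiently small $\varepsilon_N$, because $\bar x\sim\varepsilon_N$ and $\bar b\sim\varepsilon_K/\ln(1/\varepsilon_N)$.

### 4.2 Binary decisions

Let $d^K(y)=1-y$ and $d^N(y)=y$, so that $\varepsilon_K$ and $\varepsilon_N$ bound the false negative and false positive rates. Write $F=F_p(\mathrm{Bern}(1-\varepsilon_K),\mathrm{Bern}(\varepsilon_N))$.

**Theorem 4.2.** *Let $\gamma>0$. For all $u\ge2n$ and all $\varepsilon_K,\varepsilon_N\ge0$ with $\varepsilon_K+\varepsilon_N\le1-\gamma$,*
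$$S^*=nF+\tfrac12\log\frac{(1+n\varepsilon_K)(1+\min\{n,u\varepsilon_N\})}n+O_\gamma(1),$$
$$B^*=nF+\tfrac12\log\frac{1+n\varepsilon_K+\min\{n,u\varepsilon_N\}}n+O_\gamma(1).$$
*The constants depend only on $\gamma$.*

The proof is in Appendix C.1. When the error rates decay polynomially in $n$, the coefficient of $\log n$ in $S^*-nF$ can take any value in $[-\frac12,\frac12]$.

**Large universes.** If in addition $u\varepsilon_N\ge n^2$, then (2) gives
$$S^*=n\,\mathrm{KL}\big(\mathrm{Bern}(1-\varepsilon_K)\,\|\,\mathrm{Bern}(\varepsilon_N)\big)+\tfrac12\log(1+n\varepsilon_K)+O_\gamma(1).$$
The excess over the KL term is thus governed by the expected number of forgotten keys.

**Worst-case space.** The hash-based filter of Guo and Li has $o(n)$ bits of overhead and requires $1/\varepsilon_N$ to be a prime power. The following filter is optimal up to a constant number of bits, by Theorem 4.2.

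**Theorem 4.3.** *Fix $\varepsilon_K\ge0$ and $\varepsilon_N>0$ with $\varepsilon_K+\varepsilon_N<1$. For all sufficiently large $n$ and all $u\ge2n$, there is a filter with these error levels whose state always fits in*
$$nF+\tfrac12\log(1+n\varepsilon_K)+O_\varepsilon(1)\quad\text{bits}.$$

The proof is in Appendix C.2. Using this filter with error levels $(0,b)$ and the scores $x$ and $0$ shows that, in Theorem 4.1(3), worst-case space $B^*+O_\varepsilon(1)$ also suffices.

## References

- Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. Exact and approximate membership testers. *STOC*, 1978.
- Esseen, C.-G. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 9, 1968.
- Fan, Y. Exact redundancy under average and almost-sure distortion constraints. arXiv:2611.19729, 2026.
- Fisher, R. A. The logic of inductive inference. *J. Royal Statistical Society* 98, 1935.
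- Flamich, G., Hill, S., Alajaji, F., and Linder, T. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.
- Guo, A. and Li, J. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. *ICML*, 2026. arXiv:2602.00906.
- Hurley, P. and Waldvogel, M. Bloom filters: One size fits all? *LCN*, 2007.
- Kalai, A. T., Nachum, O., Vempala, S. S., and Zhang, E. Why language models hallucinate. arXiv:2509.04664, 2025.
- Kalai, A. T. and Vempala, S. S. Calibrated language models must hallucinate. *STOC*, 2024.
- Kallenberg, O. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.
- Kontoyiannis, I. and Zhang, J. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inf. Theory* 48, 2002.
- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
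- Li, H., Wang, L., Chen, Q., Ji, J., Wu, Y., Zhao, Y., Yang, T., and Akella, A. ChainedFilter: Combining membership filters by chain rule. *Proc. ACM Manag. Data* 1(4), 2023.
- Pagh, R. and Rodler, F. F. Lossy dictionaries. *ESA*, 2001.
- Sriramu, S. M. and Wagner, A. B. Optimal redundancy in exact channel synthesis. *ISIT*, 2024. arXiv:2401.16707.
- Wang, X., Xu, S., and Guo, R. The cost of compression: A rate-distortion limit on factual hallucination. arXiv:2609.12111, 2026.
- Xu, G., Guo, A., Hu, Y., Wu, X., Liu, Y., and Wang, Z. Learning rules, memorizing facts: An information-theoretic view of hallucination. arXiv:2610.16233, 2026.
- Zhang, Z., Yang, E.-H., and Wei, V. K. The redundancy of source coding with a fidelity criterion, part one: Known statistics. *IEEE Trans. Inf. Theory* 43, 1997.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.4

Let $X\subseteq[u]$ contain each $i$ independently with probability $q_i$, and let $Q$ be its law. We first prove two anti-concentration bounds.

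**Lemma A.1.** *We have $\mathbb P[|X|=n]\le J(\sigma^2)$. Moreover,*
$$\kappa:=\sup_{z\in\mathbb R}\ \mathbb P\big[\,|X|=n,\ |\ln Q(X)-z|\le1\,\big]=O\Big(\frac1{\sqrt{(1+\sigma^2)(1+\Lambda)}}\Big).$$

*Proof.* We may assume that $\sigma^2>0$. Coordinates with $w_i=0$ are deterministic, and we omit them from the sums below. Up to an additive constant, $\ln Q(X)$ equals $\sum_{i\in X}\ell_i$. Since
$$|1-q_i+q_ie^{\mathrm i\alpha}|^2=1-2w_i(1-\cos\alpha),$$
we have
$$\big|\mathbb E\,e^{\mathrm i(\varphi|X|+t\ln Q(X))}\big|\le e^{-E(\varphi,t)},\qquad E(\varphi,t)=\sum_iw_i\big(1-\cos(\varphi+t\ell_i)\big).$$
Fourier inversion in $\varphi$ at $t=0$ proves the first claim.

**Step 1: smoothing.** The Fejér kernel $\int_{-1}^1(1-|t|)e^{\mathrm ity}\,dt=2(1-\cos y)/y^2$ is nonnegative, and it is at least $1/2$ for $|y|\le1$. Bound the indicator of $|\ln Q(X)-z|\le1$ by twice this kernel, and invert in $\varphi$. This gives
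$$\kappa\le\frac1\pi\int_{-1}^1\int_{-\pi}^{\pi}e^{-E(\varphi,t)}\,d\varphi\,dt.$$

**Step 2: the integral over $\varphi$.** Write $\sigma^{-2}\sum_iw_ie^{\mathrm it\ell_i}=\rho e^{\mathrm i\alpha}$, where $\rho\in[0,1]$ and $\alpha$ depend on $t$. Then $E=\sigma^2(1-\rho\cos(\varphi+\alpha))$.

For every $y$, we have both $1-\rho\cos y\ge\frac12(1-\cos y)$ and $1-\rho\cos y\ge\frac12(1-\rho^2)$. Averaging these inequalities and integrating over $\varphi$ gives
$$\kappa\le2J(\sigma^2/4)\int_{-1}^1e^{-\sigma^2(1-\rho^2)/4}\,dt.\tag{3}$$

**Step 3: the integral over $t$.** Put
$$\delta_{ij}=\ell_i-\ell_j,\qquad c_{ij}=\sigma^{-2}w_iw_j\min\{1,\delta_{ij}^2\},\qquad\Lambda'=\sum_{i,j}c_{ij}.$$
Taking $z=\ell_j$ in the definition of $\Lambda$, and averaging with weights $w_j/\sigma^2$, shows that $\Lambda'\ge\Lambda$. If $\Lambda'=0$, then (3) already suffices. Otherwise, we use
$$\sigma^2(1-\rho^2)=\sigma^{-2}\sum_{i,j}w_iw_j(1-\cos t\delta_{ij}).$$
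By Jensen's inequality with weights $c_{ij}/\Lambda'$, the integral in (3) is at most
$$\sup_{\delta>0}\int_{-1}^1\exp\Big(-\frac{\Lambda'(1-\cos t\delta)}{4\min\{1,\delta^2\}}\Big)\,dt.$$
For $\delta\le1$, the integrand is at most $e^{-\Lambda't^2/16}$. For $\delta>1$, periodicity bounds the integral by $\delta^{-1}\lceil\delta/\pi\rceil\,2\pi J(\Lambda'/4)$. In both cases the integral is $O((1+\Lambda')^{-1/2})$. ∎

*Proof of Lemma 3.4.* The marginals of $L$ are $q$, so $Q(L)>0$ almost surely and
$$\mathbb E\log\frac1{Q(L)}=\sum_ih(q_i).\tag{4}$$
The entropy of $L$ is at most its cross-entropy against $Q$ conditioned on $|X|=n$. Hence $H(L)\le\sum_ih(q_i)+\log\mathbb P[|X|=n]$, which proves the first claim.

For the second claim, fix $z\in\mathbb R$ and an integer $j\ge0$. The $n$-sets $A$ with $-\ln Q(A)\in(z-j-1,z-j]$ have total mass at most $\kappa$, and each has mass at least $e^{j-z}$. Summing over $j$ shows that at most $2\kappa e^z$ sets of size $n$ have $Q(A)\ge e^{-z}$.

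List $\mathcal C$ in decreasing order of $Q$. Its $i$-th member then satisfies $1/Q\ge i/(2\kappa)$. With $M=|\mathcal C|$, equation (4) gives
$$\sum_ih(q_i)\ge\frac1M\log M!-\log(2\kappa)\ge\log\frac M{2e\kappa}.$$
Lemma A.1 completes the proof. ∎

### A.2 Proof of Lemma 3.5

Let $D=\sum_i(q_i-p)^+=\sum_j(p-q_j)^+$. We choose a triple $(i,j,\alpha)$ at random as follows.

- Each pair with $q_i>p>q_j$ has probability $(q_i-q_j)/(uD)$, and $\alpha=(p-q_j)/(q_i-q_j)$.
- Each $i$ with $q_i=p$ gives the triple $(i,i,1)$ with probability $1/u$.

We always have $\alpha q_i+(1-\alpha)q_j=p$. Summing over $j$ for fixed $i$, and over $i$ for fixed $j$, shows that every function $g$ on $[u]$ satisfies
$$u\,\mathbb E\big[\alpha g(i)+(1-\alpha)g(j)\big]=\sum_lg(l).\tag{5}$$
The case $g=1$ confirms that the probabilities sum to one.

Give column 1 size $u\alpha$, key fraction $q_i$ and score $y_i$. Give column 0 size $u(1-\alpha)$, key fraction $q_j$ and score $y_j$. The key cells sum to $up=n$, so this is a labelled table. Equation (5) gives the claimed score distributions, and the values of $\mathbb E\,G$ and $\mathbb E[v_0+v_1]$.

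Now fix $z$. If $m>0$, then $\Delta=|\ell_i-\ell_j|$, so one of $\ell_i,\ell_j$ is at distance at least $\Delta/2$ from $z$. Since $v_0,v_1\ge m/2$,
$$v_1\min\{1,(\ell_i-z)^2\}+v_0\min\{1,(\ell_j-z)^2\}\ge V/8.$$
This also holds when $m=0$, if a term with zero coefficient is read as zero. By (5), the expectation of the left side is the sum in the definition of $\Lambda$. Taking the infimum over $z$ gives $\mathbb E\,V\le8\Lambda$. ∎

### A.3 Proof of Lemma 3.6

**The cost $c_B$.** For integers $0\le k\le s$, Stirling's formula gives
$$\binom sk\asymp2^{sh(k/s)}\big(1+k(s-k)/s\big)^{-1/2},\tag{6}$$
where the right side is read as $1$ if $s=0$. Therefore
$$\log\frac1{P(T)}=G(T)+\tfrac12\log\frac{(1+v_0)(1+v_1)}{1+v}+O(1).\tag{7}$$
By (1), this proves $c_B=\Psi_B+O(1)$.

**The cost $c_S$.** It remains to show that
$$\pi(T)/P(T)\asymp\sqrt{(1+m)/(1+V)}.$$
After exchanging the columns if necessary, assume that $k/n\ge r/N$. Equivalently, $r(n-k)\le k(N-r)$. If $m=0$, this forces $r(n-k)=0$. Then $k$ is the largest value of $Z$, and $\pi(T)=P(T)$.

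Let $m\ge1$, and put $L=\sqrt{m/\max\{1,V\}}\ge1$. We must show that $\pi(T)/P(T)\asymp L$. Write $P_j=\mathbb P[Z=k+j]$. For $0\le j<\min\{r,n-k\}$,
$$\frac{P_{j+1}}{P_j}=e^{-\Delta}\,\frac{\big(1-\frac jr\big)\big(1-\frac j{n-k}\big)}{\big(1+\frac{j+1}k\big)\big(1+\frac{j+1}{N-r}\big)}\le\frac{e^{-\Delta}}{1+j/m}.$$
The factor $e^{-\Delta}$ gives $\sum_{j\ge0}P_j/P_0\le1+1/\Delta$. For $j\ge\sqrt m$ the ratio is at most $1/(1+m^{-1/2})$, so the sum is also $O(\sqrt m)$. Together these bounds show that the sum is $O(L)$.

The lower bound is trivial if $L<2$. Otherwise $\Delta\le1/L$ and $L\le\sqrt m$. For $j+1\le L/2$, the displayed ratio is at least $\exp(-\Delta-6(j+1)/m)$. Thus $P_j/P_0\ge e^{-2}$ for $0\le j\le L/2$, and the sum is $\Omega(L)$.

**Rounding.** Write
$$G=uh(p)+\sum_{\text{cells }x}x\log x-s_0\log s_0-s_1\log s_1.$$
A zero cell is unchanged. A cell $x>0$ becomes an adjacent integer $x'$ with mean $x$ and variance at most $x$. Hence
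$$\mathbb E[x'\ln x']-x\ln x=\mathbb E\big[x'\ln(x'/x)\big]\le\mathbb E\big[x'(x'/x-1)\big]\le1.$$
The two column terms are concave, so Jensen's inequality gives $\mathbb E\,G(T')\le G(T)+4\log e$.

For the remaining terms, note first that $v_j'\le2v_j+1$. If $m<2$, then $V'\le2$. If $m\ge2$, then $m'\le2m$, and the natural logarithm of each cell changes by at most $2/m$. So $\Delta'\le\Delta+8/m$, and $V'\le4V+128$. Both logarithmic terms therefore increase by at most $O(1)$. ∎

### A.4 Proof of Lemma 3.7

As before, assume that $k/n\ge r/N$, so that $k\ge\mathbb EZ$. Both testers select a set $A$ of size $k+r$. They answer $x_1$ on $A$ and $x_0$ elsewhere. If $\mathbb E|A\cap\mathcal K|=k$, their score distributions are exactly those of the table.

**Space.** The shared randomness consists of a biased coin and independent uniform sets $A_1,A_2,\dots$ of size $k+r$. On heads, $W$ is the least $i$ with $|A_i\cap\mathcal K|\ge k$. On tails, $W=1$. Put $A=A_W$.

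Since $\mathbb EZ\le k\le\mathbb E[Z\mid Z\ge k]$, some bias gives $\mathbb E|A\cap\mathcal K|=k$. Given heads, $W$ is geometric with parameter $\pi(T)$. Therefore
$$H(W\mid\Xi)\le H(W\mid\text{coin})\le\frac{h(\pi(T))}{\pi(T)}\le\log\frac e{\pi(T)}.$$

**Memory budget.** Let $t=\lfloor\sqrt m/2\rfloor$. Using private coins, draw $j$ uniformly from $\{-t,\dots,t\}$. Then draw $A$ uniformly among the sets of size $k+r$ with $|A\cap\mathcal K|=k+j$, and put $W=A$.

By symmetry, the marginal law of $A$ is uniform. Hence
$$I(W;\mathcal K)=\frac1{2t+1}\sum_{j=-t}^t\log\frac1{(2t+1)P_j}.$$
For $1\le j\le t$,
$$\frac{P_jP_{-j}}{P_0^2}=\prod_{\text{cells }x}\ \prod_{i=1}^j\Big(1-\frac j{x+i}\Big)\ge\Big(1-\frac jm\Big)^{4j}\ge e^{-2}.$$
Pairing $j$ with $-j$, and using $2t+1\asymp\sqrt{1+m}$, gives $I(W;\mathcal K)\le c_B(T)+O(1)$. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

**Lemma A.2.** *For every tester $\mathcal M$, some mixture of integral tables has the score distributions of $\mathcal M$ and satisfies $\mathbb E\,c_S\le S(\mathcal M)+O(1)$. The same holds with $c_B$ and $B(\mathcal M)$.*

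*Proof.* For the first claim, move the private coins of $\mathsf{Init}$ into $\Xi$. This preserves the score distributions and does not increase $S$. Given $(W,\Xi)$, the key set is now uniform on the family $\mathcal C$ of sets mapped to $W$, and
$$S(\mathcal M)=\mathbb E\log\Big(\binom un\Big/|\mathcal C|\Big).$$
Let $q$ be the marginals of $\mathcal C$, and let $y$ be the score vector. Both are functions of $(W,\Xi)$. The score distributions of $\mathcal M$ are the expectations of $\frac1n\sum_iq_i\delta_{y_i}$ and $\frac1N\sum_i(1-q_i)\delta_{y_i}$.

Fix $(W,\Xi)$, and draw a labelled table $T$ from Lemma 3.5. By (6) and Lemma 3.4,
$$\log\Big(\binom un\Big/|\mathcal C|\Big)\ge uh(p)-\sum_ih(q_i)+\tfrac12\log\frac{(1+\sigma^2)(1+\Lambda)}{1+v}-O(1).$$
By Lemma 3.5 and Jensen's inequality,
$$\log(1+\sigma^2)\ge\mathbb E\log(1+v_0+v_1),\qquad\log(1+\Lambda)\ge\mathbb E\log(1+V)-3.$$
So $\log\big(\binom un/|\mathcal C|\big)\ge\mathbb E\,\Psi_S(T)-O(1)$.

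Now round $T$ as in Lemma 3.6, keeping its scores. The score distributions are affine in $(k,r)$, so their expectations are preserved. Averaging over $(W,\Xi)$ and applying both parts of Lemma 3.6 proves the first claim.

For the second claim, leave the private coins private. Let $q$ be the posterior marginals given $(W,\Xi)$, and put
$$f=\frac1n\Big(uh(p)-\sum_ih(q_i)\Big),\qquad\beta=\binom un2^{-uh(p)}\asymp(1+v)^{-1/2}.$$
The first part of Lemma 3.4 gives
$$B(\mathcal M)\ge\mathbb E\big[nf+\log\beta-\log J(\sigma^2)\big].\tag{8}$$
Since $J(\sigma^2)\asymp(1+\sigma^2)^{-1/2}$, the same splitting and rounding apply with $\Psi_B$ in place of $\Psi_S$. ∎

Lemma A.2 gives both lower bounds in Theorem 3.1.

Conversely, take a mixture of integral tables. Let the shared randomness select a table, and run the corresponding tester from Lemma 3.7. The resulting tester is two-level. Its score distributions and its cost are the averages of those of the selected testers. This proves the upper bounds in Theorem 3.1. Applied to the mixtures of Lemma A.2, it also proves Theorem 3.2.

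Finally, in a feasible mixture, the cost and the two errors of the table form an integrable random vector in $\mathbb R^3$. Its mean lies in the convex hull of its values, so a finite mixture has the same mean. Optimizing the weights of that mixture is a linear program with two error constraints and one normalization. A basic optimal solution has at most three positive weights. ∎

### A.6 Proof of Theorem 3.3

**Upper bounds.** Given a feasible pair, draw the scores independently, from $\mu_K$ on keys and from $\mu_N$ on non-keys. Let $W$ be the score vector. This channel is memoryless, so
$$I(W;\mathcal K)\le\sum_iI(\mathbf 1\{i\in\mathcal K\};y_i)=nF_p(\mu_K,\mu_N).$$
Hence $B^*\le nR_p$. Lemma 3.6 and $V\le n$ give $c_S\le c_B+\frac12\log n+O(1)$. The upper bound on $S^*$ now follows from Theorem 3.1. The inequality $B^*\le S^*$ is immediate.

**The general lower bound.** Consider a tester with feasible score distributions, and use the notation of (8). Let $\mathcal E$ be an event of positive probability determined by $(W,\Xi)$. Choose $i$ uniformly from $[u]$, and put $X=\mathbf 1\{i\in\mathcal K\}$.

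Given $\mathcal E$, the bit $X$ has law $\mathrm{Bern}(p)$, and its mutual information with $(i,W,\Xi)$ is $p\,\mathbb E[f\mid\mathcal E]$. The conditional errors of $y_i$ are at most $\varepsilon/\mathbb P[\mathcal E]$. Data processing gives
$$\mathbb E[f\mid\mathcal E]\ge R_p\big(\varepsilon/\mathbb P[\mathcal E]\big).\tag{9}$$
Taking $\mathcal E$ to be the whole space, and using (8) with $J\le1$, completes part 1.

**The sparse limit.** Put $M=R_0(\eta\varepsilon)/(1-\eta)$ and $g(t)=R_p(t\varepsilon)$. The function $g$ is convex and nonnegative, and $g(1)\le g(\eta)\le(1-\eta)M$. Therefore $g(t)\ge g(1)-(t-1)M$ for $t\ge1$.

Let $\mathcal E=\{f\le2M+1\}$ and $\delta=1-\mathbb P[\mathcal E]$. If $\delta<1$, then (9) gives
$$\mathbb Ef\ge(1-\delta)\,g\Big(\frac1{1-\delta}\Big)+\delta(2M+1)\ge R_p(\varepsilon)+\delta.\tag{10}$$
The inequality $\mathbb Ef\ge R_p(\varepsilon)+\delta$ also holds if $\delta=1$.

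Next we estimate $\sigma^2$ on $\mathcal E$. Since $\sum_iq_i=n$, we have $nf=\sum_i\mathrm{KL}(\mathrm{Bern}(q_i)\|\mathrm{Bern}(p))$. Every term is nonnegative and at least $q_i\log\frac{q_i}{ep}$. Separating the indices with $q_i\ge\sqrt p$ from the others gives, on $\mathcal E$ and for small $p$,
$$\sum_iq_i^2\le n\sqrt p+\frac{(2M+1)\,n}{\log\big(1/(e\sqrt p)\big)}=o(n).$$
Thus $\sigma^2=(1-o(1))n$ on $\mathcal E$, uniformly over all testers.

Stirling's formula gives $\beta\sim(2\pi n)^{-1/2}$. Hence $\log\beta-\log J(\sigma^2)\ge-o(1)$ on $\mathcal E$. Outside $\mathcal E$, this quantity is at least $\log\beta\ge-n$ for large $n$. By (8) and (10),
$$B(\mathcal M)\ge n\big(R_p(\varepsilon)+\delta\big)-\delta n-o(1)=nR_p(\varepsilon)-o(1).\qquad∎$$

## B Proofs for Section 4.1

We prove Theorem 4.1. For part 1, put $\rho=p/(p+(1-p)b)$, so that $\rho<x$.

**Step 1: a dual certificate.** The function
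$$\psi(t)=-\frac{(1-t)\ln(1-t)}t=1-\sum_{j\ge1}\frac{t^j}{j(j+1)}$$
is positive and strictly decreasing on $(0,1)$. Therefore
$$\lambda_0:=\frac{\ln(1-\rho)}{\ln(1-x)}\in(0,1),\qquad\lambda_1:=\frac{\psi(\rho)}{\psi(x)}>1.$$
Define $g_0(y)=(1-y)^{\lambda_0}$, $g_1(y)=\rho\,(y/x)^{\lambda_1}$ and $g=g_0+g_1$. Substitution gives $g(0)=g(x)=1$ and $g'(x)=0$.

On $(0,1)$, the derivative $g'$ has the sign of
$$\rho\lambda_1x^{-\lambda_1}\,y^{\lambda_1-1}(1-y)^{1-\lambda_0}-\lambda_0.$$
This expression is negative at both endpoints, and it strictly increases and then strictly decreases. It vanishes at $x$ and, by Rolle's theorem, at a point of $(0,x)$. Its sign pattern is therefore $-,+,-$. Hence $g\le1$ on $[0,1]$, with equality only at $0$ and $x$.

**Step 2: optimality and uniqueness.** Minimizing $F_p$ is the same as maximizing $H(X\mid Y)$. For any feasible pair, Gibbs' inequality gives
$$H(X\mid Y)\le\mathbb E\log\frac{g(Y)}{g_X(Y)}\le\mathbb E\log\frac1{g_X(Y)}.$$
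The right side is an affine function of the two expected losses, with positive coefficients.

The pair in part 1 meets both constraints with equality. Its posterior at each $y\in\{0,x\}$ is exactly $(g_0(y),g_1(y))$. Both inequalities are therefore tight for this pair, and it is optimal.

Any minimizer must have $g(Y)=1$ almost surely, and must meet both constraints with equality. So its scores lie in $\{0,x\}$. A finite loss on keys forces $\mu_K=\delta_x$, and the second constraint forces $\mu_N(\{x\})=b$. This proves part 1.

Part 2 follows from part 1 by exchanging keys with non-keys and replacing each score $y$ by $1-y$.

**Step 3: memory.** For small $p$, part 1 gives $nR_p=G(n,Nb)$, which is the expression in part 3. The pair in part 1, formed for the levels $\varepsilon/2$, has finite KL divergence. So Theorem 3.3(2) applies with $\eta=1/2$ and gives the value of $B^*$.

The table $(n,Nb)$ has $V=0$, so $\Psi_S\le G$ by (1). Label it with the scores $x$ and $0$. Lemma 3.6 and Theorem 3.1 then give $S^*\le G(n,Nb)+O(1)$. The last claim follows from (2). ∎

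## C Proofs for Section 4.2

Throughout this appendix, $a=1-\varepsilon_K$ and $b=\varepsilon_N$.

### C.1 Proof of Theorem 4.2

Let $T=(na,Nb)$, and note that $a-b\ge\gamma$. We prove that
$$S^*=\Psi_S(T)+O_\gamma(1),\qquad B^*=\Psi_B(T)+O_\gamma(1).\tag{11}$$
The upper bounds follow by rounding $T$, labelled with the scores $1$ and $0$. For the lower bounds, let $\Psi$ denote $\Psi_S$ or $\Psi_B$, and write $\Psi=G+\Gamma$.

**Step 1: reduction to tables with mean $T$.** Take a tester with feasible score distributions, and replace each score $y$ by a $\mathrm{Bern}(y)$ bit. The acceptance rates on keys and non-keys are then some $a_0\ge a$ and $b_0\le b$. Next replace each bit $z$ by a bit with mean
$$b+(z-b_0)\frac{a-b}{a_0-b_0}\in[0,1].$$
The rates are now exactly $a$ and $b$, and the cost is unchanged.

Apply Lemma A.2. Almost surely, every nonempty column has score $0$ or $1$. Let $T'=(na',Nb')$ count the keys and non-keys with score $1$, so that $\mathbb ET'=T$.

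Either $T'$ is the sampled table, up to the order of its columns, or $T'$ has an empty column and $\Psi(T')=0$. On integral tables, $\Psi\ge-O(1)$ by Lemmas 3.6 and 3.7. Hence the cost of the tester is at least $\mathbb E\,\Psi(T')-O(1)$.

For $j\in\{0,1\}$, put
$$D_j=s_j'\,\mathrm{KL}\big(\mathrm{Bern}(\theta_j')\,\|\,\mathrm{Bern}(\theta_j)\big),\qquad D=D_0+D_1.$$
Both columns of $T$ are nonempty, and a zero cell of $T$ is almost surely zero in $T'$. So $D$ is finite. The cross-entropy part of $D$ is linear in the cells of $T'$, which gives $\mathbb ED=\mathbb E\,G(T')-G(T)$. It therefore suffices to prove the pointwise bound
$$\Gamma(T)-\Gamma(T')\le D+O_\gamma(1).\tag{12}$$

**Step 2: lower bounds on $D$.** Let $c=\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}$. By Jensen's inequality,
$$\mathrm{KL}\big(\mathrm{Bern}(\theta')\|\mathrm{Bern}(\theta)\big)\ge-2\log c\ge1-c^2=\big(\sqrt{\theta'(1-\theta)}-\sqrt{\theta(1-\theta')}\big)^2.$$
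Consequently,
$$D_1\ge\frac{nN}{s_1}\big(\sqrt{a'b}-\sqrt{ab'}\big)^2,\qquad D_0\ge\frac{nN}{s_0}\big(\sqrt{(1-a')(1-b)}-\sqrt{(1-a)(1-b')}\big)^2.\tag{13}$$
We have $s_1\le ua$ and $s_0\le u(1-b)$. Also $|y-z|\le2|\sqrt y-\sqrt z|$ for $y,z\in[0,1]$. So (13) implies
$$\Big|(b'-b)-\frac ba(a'-a)\Big|\le2\sqrt{D/v},\qquad\Big|(a'-a)-\frac{1-a}{1-b}(b'-b)\Big|\le2\sqrt{D/v}.$$
Both $b/a$ and $(1-a)/(1-b)$ are at most $1-\gamma$. Therefore
$$\max\{|a'-a|,|b'-b|\}\le\frac2\gamma\sqrt{D/v}.\tag{14}$$

**Step 3: proof of (12).** By (1), every table has $|\Gamma|\le\frac12\log(1+v)$. So (12) holds when $D\ge\gamma^4v/64$.

Otherwise, the right side of (14) is at most $\gamma/4$. Then
$$a'\ge a/2,\qquad1-b'\ge(1-b)/2,\qquad a'-b'\ge\gamma/2.$$
The function $\ln\frac y{1-y}$ has derivative at least $4$. Thus each of $T$ and $T'$ has $m=0$ or $\Delta\ge2\gamma$. By (1), both tables satisfy
$$\Psi_S-G=\tfrac12\log\frac{(1+v_0)(1+v_1)}{1+v}+O_\gamma(1).\tag{15}$$
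For either choice of $\Psi$, it is now enough to show that
$$\log\frac{1+v_j}{1+v_j'}\le D_j+O(1)\qquad(j=0,1).$$

Consider $j=1$. If $b'\ge b/8$, each cell of column 1 shrinks by a factor of at most $8$. Since $v_1=kr/(k+r)$ is increasing and homogeneous in $(k,r)$, we get $v_1'\ge v_1/8$. If $b'<b/8$, then (13) gives
$$D_1\ge v_1\big(\sqrt{a'/a}-\sqrt{b'/b}\big)^2\ge v_1/8\ge\log(1+v_1)-O(1).$$
The case $j=0$ is the same, with $1-b$ and $1-a$ in the roles of $a$ and $b$. This proves (12), and hence (11).

**Step 4: the explicit form.** For $u\ge2n$, we have $v\asymp n$. Up to factors depending only on $\gamma$, we also have $v_0\asymp n\varepsilon_K$ and $v_1\asymp\min\{n,u\varepsilon_N\}$. Since $G(T)=nF$, the theorem follows from (11), (15) and the definition of $\Psi_B$. ∎

### C.2 Proof of Theorem 4.3

In this proof, constants may depend on $a$ and $b$. The filter uses several codebooks of increasing set size, whose total size is dominated by the first.

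**Rounding.** Let $k=\lceil na\rceil$ and $r=\lfloor Nb\rfloor$. The partial derivatives of $G$ in $k$ and $r$ are $\log\frac{\theta_1}{\theta_0}$ and $\log\frac{1-\theta_1}{1-\theta_0}$. Between $(na,Nb)$ and $(k,r)$, the second is bounded. The first is bounded unless $a=1$, and in that case $k=na$. So $G(k,r)=nF+O(1)$, and (7) gives
$$\log\frac1{P(k,r)}=nF+\tfrac12\log(1+n\varepsilon_K)+O(1).\tag{16}$$

**Choice of the set sizes.** For integers $0\le r'<N$,
$$\frac{P(k,r'+1)}{P(k,r')}=\frac{1+k/(r'+1)}{1+(n-k)/(N-r')}.$$
We have $n\le N$ and $a/b>1>(1-a)/(1-b)$. Hence there are constants $0<c_1\le1\le c_2$ such that the logarithm of this ratio lies in $[c_1n/N,\ c_2n/N]$, whenever $n$ is large and $r'/N$ is sufficiently close to $b$.

Put $\delta=\lceil2N/(c_1n)\rceil$, so that $N/n\le\delta=O(N/n)$. For $0\le j\le\lceil\log n\rceil$, let $r_j=r+(j-1)\delta$. Then $r_j/N=b+O((\log n)/n)$, and therefore
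$$P(k,r_j)\ge4^jP(k,r_0),\qquad P(k,r_0)=\Omega(P(k,r)).$$

**The filter.** Level $j$ of the shared codebook consists of $\lceil2^{j+1}/P(k,r_j)\rceil$ independent uniform sets of size $k+r_j$. The filter scans the levels in order, and stores the index of the first set containing exactly $k$ keys. Queries test membership in that set. If there is no such set, the filter stores a special index and accepts every query.

**Space.** The number of indices is at most
$$1+\sum_j\frac{2^{j+2}}{4^jP(k,r_0)}=O\Big(\frac1{P(k,r)}\Big).$$
By (16), an index fits in the claimed number of bits.

**Errors.** The filter rejects at most $n-k\le n\varepsilon_K$ keys. Level $j$ contains no suitable set with probability at most $e^{-2^{j+1}}$. The expected number of accepted non-keys is therefore at most
$$r_0+\delta\sum_{j\ge0}e^{-2^{j+1}}+Ne^{-2n}\le(r-\delta)+\frac\delta2+\frac\delta2\le N\varepsilon_N.\qquad∎$$
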